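\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\Ag}{\mathrm{Ag}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cI}{\mathcal I}
\newcommand{\cL}{\mathcal L}
\newcommand{\cP}{\mathcal P}
\newcommand{\cT}{\mathcal T}
\newcommand{\conn}{\leftrightarrow}
\newcommand{\inp}{\mathrm{in}}
\newcommand{\all}{\mathrm{all}}
\newcommand{\rk}{\operatorname{rk}}

\title{The Tasks That Common Knowledge Characterizes\\ in Finite Simplicial Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Common knowledge characterizes consensus: a single epistemic formula is valid in exactly those protocols that solve it. Goubault, Ledent and Rajsbaum recently applied common \emph{distributed} knowledge to a weaker task, majority consensus, and asked for which tasks their technique works.

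We determine all finite tasks that are characterized by a formula of their logic. Formulas speak about inputs, and they must be correct for every finite pure protocol complex. Four properties of a task turn out to be equivalent. It is characterized by a formula with common distributed knowledge. One positive formula with ordinary common knowledge is an obstruction for all protocols that fail to solve it. One knowledge-based program solves it in all the other protocols. A pursuer wins a simple three-token game on the core of the task.

For any fixed number $n\ge2$ of agents, recognizing these tasks is NP-complete, and it takes polynomial time for cores. Among symmetric binary agreement tasks, only consensus and the task with no agreement requirement qualify. In particular, majority consensus does not, although each protocol that fails to solve it has an obstruction of its own.
\end{abstract}

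\section{Introduction}

The best known connection between knowledge and distributed computing is that agreement requires common knowledge~\cite{HM}. It has a converse, which is what makes it useful for designing algorithms: suitable common knowledge is also sufficient, and programs can be written directly in terms of it~\cite{MT,FHMV}.

Simplicial models~\cite{GLR21} give a setting in which to look for such connections for any task. A protocol and a task are both simplicial complexes, and solving the task means mapping the first to the second. A \emph{logical obstruction} is a positive formula that holds throughout the task and fails somewhere in the protocol. Obstructions with distributed knowledge are known for set agreement in some one-round protocols~\cite{YN}. For equality negation under immediate snapshots there is no obstruction with individual and common knowledge~\cite{GLLR}. Hoshino~\cite{Hoshino} gave a method, based on simulations, to determine whether a given protocol and task admit one.

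\paragraph*{From one protocol to all protocols}

For binary consensus, one formula settles all protocols at once. Write $\all_x$ for ``every agent has input $x$''. A protocol solves consensus if and only if
\[
C\neg\all_0\ \lor\ C\neg\all_1
\]
holds in all its worlds. When it does, the program ``decide $0$ if $\neg\all_1$ is common knowledge, and $1$ otherwise'' is a solution. We say that the formula \emph{characterizes} the task, and that the program is \emph{universal}.

Goubault, Ledent and Rajsbaum~\cite{GLR26} studied \emph{majority consensus}~\cite{AFPR}, where disagreement is tolerated when most agents decide $0$. Their program, based on common distributed knowledge, succeeds in a broadcast model. They also gave obstructions for immediate snapshots and for one round of test-and-set, using a different formula for each. They left open the description of the tasks to which the technique applies. We give this description for the model-independent form of the technique, the one that is available for consensus.

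\paragraph*{An example: two outputs that cannot be reconciled}

Let agents $a,b,c$ have inputs $0,1,1$, and consider the legal outputs $u=001$ and $v=111$ of majority consensus. If $c$ is forced to decide $1$, then $a$ and $b$ must agree. So along a chain of worlds that alternately share the view of $a$ and the view of $b$, and in which $c$ is always forced in this way, the choice between $u$ and $v$ is transmitted arbitrarily far.

Consensus has such chains too. There, the two outputs belong to different connected components of the task, and common knowledge detects components. Here the outputs are joined by the path $001,010,111$, which uses only the agents $a$ and $b$. We call such a chain a \emph{hidden wire}. Our main theorem says that hidden wires are the only thing that can prevent a task from having a characterization.

\paragraph*{Contributions}

Tasks and protocols are finite and pure, and atomic formulas describe inputs. We prove the following.
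\begin{itemize}
\item A task is characterized by a formula with common knowledge if and only if it has a single positive obstruction for all unsuccessful protocols, if and only if it has a universal program, if and only if its core has no hidden wire. The last condition can be tested by a pursuit game. The theorem also applies when common knowledge is available only to an intersection-closed family of groups that includes the individual agents (Theorem~\ref{thm:main}).
\item Every task characterized with common distributed knowledge is already characterized with common knowledge (Theorem~\ref{thm:collapse}).
\item For a fixed set of at least two agents, the existence of a characterization is NP-complete, and it is decidable in polynomial time for cores (Theorem~\ref{thm:np}).
\item Consensus is the only nontrivial symmetric binary agreement task that has a characterization (Theorem~\ref{thm:sym}).
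\end{itemize}
The negative statements concern the class of all finite protocols. They do not rule out formulas tailored to a particular communication model, such as those of~\cite{GLR26}.

The closest earlier result comes from constraint satisfaction. Larose, Loten and Tardif~\cite{LLT} proved that a core has a first-order definable constraint satisfaction problem exactly when its square dismantles to its diagonal, and that recognizing first-order definability is NP-complete. Together with Atserias' theorem~\cite{Atserias}, this essentially covers the case of our main theorem in which only individual knowledge is allowed. The relations of dismantling to pursuit games~\cite{NW} and to mixing~\cite{BBDL} inspired our criterion. Those results concern influence that dies out after a bounded distance. With common knowledge, influence may travel arbitrarily far, and the problem is to identify the influence that formulas can follow.

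We also use the theory of width one of Feder and Vardi~\cite{FV}. Our elimination of distributed knowledge uses sparse structures much as Dalmau~\cite{Dalmau} does, and a group covering of the kind used by Otto~\cite{Otto}. Extracting a repeatable configuration from a highly branching tree is a standard idea; see~\cite{LS}.

\paragraph*{Organization of the paper}

Section~\ref{sec:back} fixes the setting. Section~\ref{sec:game} introduces the game and states the main theorem. Section~\ref{sec:dk} eliminates distributed knowledge. Section~\ref{sec:proof} proves the main theorem and the complexity bounds. Section~\ref{sec:maj} returns to majority consensus, and Section~\ref{sec:concl} concludes.

\section{Background}\label{sec:back}

We recall protocols, tasks and their logic, and then collect the combinatorial tools used in the proofs.

\subsection{Protocols and tasks}

Fix a set $\Ag$ of $n\ge2$ agents. A \emph{group} is a nonempty set of agents. All simplicial complexes are finite, chromatic and pure: each facet $w$, called a \emph{world}, has exactly one vertex $w_a$ for each agent $a$. We write $w\sim_a w'$ if $w_a=w'_a$. For a group $B$, we write $w\conn_B w'$ if $w$ and $w'$ are joined by a sequence of steps $\sim_a$ with $a\in B$.

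\begin{definition}
Let $\cI$ be a complex, whose worlds are called inputs. A \emph{protocol} is a complex $\cP$ with a color-preserving simplicial map to $\cI$. A \emph{task} is a protocol $\cT$ in which the set $\cT_\iota$ of worlds with input $\iota$ is nonempty for each $\iota$. The protocol $\cP$ \emph{solves} $\cT$ if there is a \emph{decision map} $\cP\to\cT$, that is, a simplicial map preserving colors and inputs.
\end{definition}

The worlds of a task are the legal pairs of an input and an output. So $\cT$ is the product update model written $\cI[\mathcal O]$ in~\cite{GLR21,GLR26}. We always write $N$ for its number of worlds.

The \emph{core} of $\cT$ is a subcomplex $\cT_0$ with as few worlds as possible such that $\cT$ solves $\cT_0$. It is unique up to isomorphism, it is solved by the same protocols as $\cT$, and every decision map $\cT_0\to\cT_0$ is an automorphism.

\subsection{Formulas and programs}

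There is an atomic formula $\inp_\iota$ for each input $\iota$. Formulas of $\cL_{CD}$ are built with Boolean connectives and operators $CD_\alpha$, where $\alpha$ is a set of groups. The formula $CD_\alpha\varphi$ holds at $w$ if $\varphi$ holds in every world reachable from $w$ by zero or more steps, each preserving the vertices of all members of some group in $\alpha$. Special cases are distributed knowledge $D_B=CD_{\{B\}}$, common knowledge $C_B=CD_{\{\{a\}\,:\,a\in B\}}$, and knowledge $K_a=C_{\{a\}}$. Thus $C_B$ quantifies over a class of $\conn_B$.

A \emph{repertoire} is a family $\cA$ of groups that contains all singletons and is closed under nonempty intersections. The language $\cL(\cA)$ uses only the operators $C_B$ with $B\in\cA$. The smallest and largest repertoires give the languages $\cL_K$ and $\cL_C$.

A formula is \emph{valid} in $\cP$ if it holds in all its worlds. It is \emph{positive} if only atoms are negated. By the knowledge gain theorem~\cite{GLR21,GLR26}, a positive formula valid in $\cT$ is valid in every protocol that solves $\cT$. An \emph{obstruction} for $\cP$ is a positive formula valid in $\cT$ and not in $\cP$.

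\begin{definition}
A formula \emph{characterizes} $\cT$ if it is valid in exactly those protocols that solve $\cT$.\footnote{It makes no difference to require that all inputs occur in a protocol, since one can add a disjoint copy of $\cT$.}

A \emph{knowledge-based program} assigns a formula $\theta_o$ to each vertex $o$ of $\cT$. An agent $a$ decides an $a$-colored vertex $o$ when $K_a\theta_o$ holds. The program is \emph{universal} if, in every world of every protocol that solves $\cT$, each agent makes exactly one decision, and these decisions form a world of $\cT$ with the right input.
\end{definition}

Given $\cT$ and $\cA$, the following positive formulas will serve as obstructions. For $t\in\cT_\iota$, put
\begin{equation}\label{eq:phi}
\psi_t^0=\inp_\iota,\qquad
\psi_t^{j+1}=\psi_t^j\land\bigwedge_{B\in\cA}C_B\bigvee_{t'\conn_Bt}\psi_{t'}^j,\qquad
\Phi_k=\bigvee_t\psi_t^k .
\end{equation}
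By induction, $\psi_t^j$ holds at $t$. So $\Phi_k$ is valid in $\cT$ and in all protocols that solve it.

\subsection{Networks and lists}

A \emph{network} is a finite graph, possibly with parallel edges, whose nodes are labeled by inputs and whose edges are labeled by agents. The two ends of an $a$-edge must give $a$ the same input. A \emph{solution} sends each node to a world of $\cT$ with the same input, and the ends of each $a$-edge to $\sim_a$-related worlds.

A protocol is a network, with an $a$-edge between any two distinct worlds related by $\sim_a$. Conversely, a network gives a protocol whose $a$-colored vertices are the components formed by the $a$-edges. These translations preserve solutions and the truth of $\cL_C$-formulas, where $\conn_B$ means connectivity by edges labeled in $B$. We use them without comment.

\emph{Lists} assign a set $L(x)\subseteq\cT_\iota$ to each node $x$ with input $\iota$. They are \emph{balanced} if they are nonempty and the lists at the two ends of each $a$-edge use the same $a$-colored vertices. The task has \emph{width one} if every network that admits balanced lists has a solution.

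A \emph{tree over} $G$ is a tree-shaped network with a map $\pi$ to $G$ that preserves inputs and labeled edges. It inherits any lists on $G$. The next lemma is the usual description of arc consistency.

\begin{lemma}\label{lem:ac}
Let $L$ be lists on $G$.
\begin{enumerate}
\item If $L$ is balanced, each value in the list of a node of a tree over $G$ extends to a solution of that tree within $L$.
\item Either some tree over $G$ has no solution within $L$, or balanced lists are obtained from $L$ by finitely many operations that remove from $L(x)$ the worlds having no $\sim_a$-neighbor in $L(y)$, for an $a$-edge $xy$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (1), extend one edge at a time. For (2), perform all the operations simultaneously, in rounds. After $i$ rounds, the list at $x$ consists of the root values of the solutions within $L$ of the tree of walks of length at most $i$ from $x$. Either a list becomes empty, or the process stops at balanced lists.
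\end{proof}

We need two published results. A cycle of length $r\ge2$ in a relational structure is a cyclic sequence of $r$ distinct tuples and $r$ distinct elements, in which each element belongs to the two tuples next to it. A tuple with a repeated entry is a cycle of length one.

\begin{theorem}[Sparse incomparability~\cite{FV}]\label{thm:sparse}
Let $\mathbb A,\mathbb C$ be finite relational structures with no homomorphism $\mathbb A\to\mathbb C$. For every $g$, there is a finite structure without cycles of length at most $g$ that has a homomorphism to $\mathbb A$ and none to $\mathbb C$.
\end{theorem}

\begin{theorem}[Factorization forests~\cite{Simon}]\label{thm:simon}
For each finite semigroup there is a number $h$ with the following property. Every nonempty word over the semigroup is the sequence of leaves of an ordered tree of height at most $h$, in which each internal node either has two children, or has children whose factors all multiply out to the same idempotent.
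\end{theorem}

\section{The crossing game}\label{sec:game}

We now describe two conditions that can be read from the task alone. Fix a task $\cT$ and a repertoire $\cA$.

\begin{definition}[Crossing game]
A position is a triple $(u,v,t)$ of worlds of $\cT$ with the same input. In each round, \emph{Leader} names an agent $a$ and moves to worlds $u'\sim_a u$ and $v'\sim_a v$ with a common input. \emph{Follower} must move to a world $t'\sim_a t$ with that input, and loses if she cannot.

Follower wins as soon as $t=v$. She wins an infinite play if and only if there is a group $B\in\cA$ such that, from some round on, all named agents belong to $B$ and $u\not\conn_B v$. We say that she \emph{wins the game on $\cT$} if she has a winning strategy from every position $(u,v,u)$.
\end{definition}

So Follower has to cross from one of Leader's tokens to the other. She is excused when the play settles inside a group whose common knowledge separates the two tokens.

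\begin{example}\label{ex:group}
Let the members of a group $A$, with $|A|\ge2$, solve binary consensus on their own inputs, while the other agents output nothing. This task is its own core: a vertex whose output equals its input must be fixed by any decision map, and agreement then fixes the other vertices.

Suppose $A\in\cA$, and let $u\ne v$. Follower stays on $u$ until Leader names an agent outside $A$, and then jumps to $v$. If this never happens, she wins because $u\not\conn_A v$. Suppose instead that $A\notin\cA$. Leader keeps his tokens still and names the members of $A$ cyclically. Follower cannot change her decision. Any $B\in\cA$ containing $A$ contains a further agent, so $u\conn_B v$, and Follower loses.
\end{example}

The second condition formalizes the chains from the introduction. The \emph{tests} are the smallest family of sets of worlds that contains each $\cT_\iota$ and each singleton, and is closed under intersection and under the operations
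\[
X\longmapsto\{t\in\cT_\iota : t\sim_a t'\text{ for some }t'\in X\}.
\]
If the lists on a tree are tests, then the values taken at a given node by the solutions within these lists form a test.

A \emph{track} is a sequence $L_0,a_1,L_1,\dots,a_m,L_m$ of nonempty tests and agents. Its \emph{alphabet} is $\{a_1,\dots,a_m\}$. Its \emph{relation} consists of the pairs $(t_0,t_m)$ for which there is a walk $t_0\sim_{a_1}\dots\sim_{a_m}t_m$ with all $t_i\in L_i$. We concatenate tracks by intersecting the two tests at the junction. This composes their relations.

For a set $A$ of agents, write $u\approx_A v$ if $u\conn_B v$ for all $B\in\cA$ containing $A$. For $A\neq\emptyset$, this is $\conn_B$ for the least such $B$, or the full relation if there is none. For $A=\emptyset$ it is equality. The ends of a walk that uses only agents of $A$ are always related by $\approx_A$.

\begin{definition}[Hidden wire]
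A \emph{hidden wire} is a track, with alphabet $A\ne\emptyset$ and relation $E$, together with worlds $u,v$ such that
\[
(u,u),(v,v)\in E,\qquad u\approx_A v,\qquad (u,v)\notin E^h\ \text{ for all }h\ge1 .
\]
\end{definition}

\begin{theorem}[Main theorem]\label{thm:main}
For a task $\cT$ and a repertoire $\cA$, the following are equivalent.
\begin{enumerate}
\item A formula of $\cL(\cA)$ characterizes $\cT$.
\item One positive formula of $\cL(\cA)$, valid in $\cT$, is an obstruction for every protocol that does not solve $\cT$.
\item $\cT$ has a universal knowledge-based program with formulas in $\cL(\cA)$.
\item The core of $\cT$ has no hidden wire.
\item Follower wins the crossing game on the core of $\cT$.
\end{enumerate}
In (2) one can take the formula $\Phi_k$ of the core, with $k$ depending only on $N$ and $n$.
\end{theorem}

By Example~\ref{ex:group}, different repertoires characterize different classes of tasks. In contrast, distributed knowledge adds nothing, as we show first.

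\section{Eliminating distributed knowledge}\label{sec:dk}

We begin with a weaker requirement than characterization, in which the obstruction may depend on the protocol. The equivalence of the first two conditions below is the epistemic form of tree duality~\cite{FV}.

Call a protocol \emph{linear} if two distinct worlds share at most one vertex.

\begin{proposition}\label{prop:width}
The following are equivalent.
\begin{enumerate}
\item $\cT$ has width one.
\item Every protocol that does not solve $\cT$ has an obstruction in $\cL_K$.
\item Every protocol that does not solve $\cT$ has an obstruction in $\cL_{CD}$.
\item If the same $\cL_{CD}$-formulas are valid in two protocols, then both or neither solve $\cT$.
\end{enumerate}
\end{proposition}

\begin{proof}
Assume (1), and use the formulas~\eqref{eq:phi} for $\cL_K$. If every $\Phi_k$ is valid in $\cP$, the decreasing sets $\{t:\psi_t^j\text{ holds at }w\}$ stabilize at balanced lists. Hence $\cP$ solves $\cT$. This proves (2). Clearly (2) implies (3), and (3) implies (4) by knowledge gain.

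Suppose (1) fails, so that some protocol with balanced lists does not solve $\cT$. View protocols as relational structures on their vertices, with one $n$-ary relation for each input. Theorem~\ref{thm:sparse} with $g=2$ gives a linear protocol $\cP$ that maps to the given one and does not solve $\cT$. It inherits balanced lists $L$.

Let $\cP'$ have the worlds $(w,t)$ with $t\in L(w)$, the $a$-colored vertex of $(w,t)$ being $(w_a,t_a)$. The second projection shows that $\cP'$ solves $\cT$. The first projection is onto and preserves each $\sim_a$. Moreover, a step from $w$ that preserves the vertices of a group $B$ lifts to such a step from any $(w,t)$. For $|B|=1$ this is balance, and for $|B|\ge2$ the step is stationary by linearity. By induction on formulas, $(w,t)$ and $w$ satisfy the same formulas. So (4) fails.
\end{proof}

\begin{theorem}\label{thm:collapse}
A task characterized by a formula of $\cL_{CD}$ has width one and is characterized by a formula of $\cL_C$. If the given formula uses only operators $D_B$, the task is characterized by a formula of $\cL_K$.
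\end{theorem}

\begin{proof}
Let $\varphi$ characterize $\cT$. Then Proposition~\ref{prop:width}(4) holds, so $\cT$ has width one. Obtain $\varphi'$ by replacing each $CD_\alpha$ with $C_B$, where $B=\{a:\{a\}\in\alpha\}$, and deleting the operator if $B$ is empty. The formulas $\varphi$ and $\varphi'$ agree on linear protocols.

View any protocol $\cP$ as a network with edge set $F$. Let $\widehat\cP$ have the nodes $(w,g)$ with $g\in(\mathbb Z/2)^F$. For each edge $e=ww'$, join $(w,g)$ to $(w',g+e)$ by an edge with the same label. Suppose $(w,g)$ and $(w',g')$ are joined both by an $a$-path and by a $b$-path, where $a\ne b$. Then $g+g'$ is supported both on $a$-edges and on $b$-edges, so $g=g'$. The projection of the $a$-path thus uses each edge an even number of times, so $w=w'$. Hence $\widehat\cP$ is linear.

The projection to $\cP$ is a graph covering, so $\varphi'$ is valid in $\cP$ exactly when it is valid in $\widehat\cP$. A solution of $\cP$ lifts to $\widehat\cP$. A solution $\delta$ of $\widehat\cP$ gives balanced lists $\{\delta(w,g):g\in(\mathbb Z/2)^F\}$ on $\cP$, and therefore a solution of $\cP$. It follows that $\varphi'$ characterizes $\cT$.
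\end{proof}

Width one also lets a network prescribe decisions.

\begin{lemma}\label{lem:pin}
If $\cT$ is a core of width one, the identity is the only decision map $\cT\to\cT$. For every nonempty test $X$, there is then a network with a distinguished node at which its solutions take exactly the values in $X$.
\end{lemma}

\begin{proof}
Form a network on the orbits of worlds under the automorphisms of $\cT$. Join two orbits by an $a$-edge if they contain $\sim_a$-related worlds. Giving each orbit itself as its list yields balanced lists. A solution of this network gives a decision map $\cT\to\cT$ that is constant on orbits. This map is an automorphism, so all orbits are singletons.

We can therefore \emph{pin} a node to a world $t$, by identifying it with the node $t$ of a new copy of $\cT$. This realizes singletons. An isolated node realizes $\cT_\iota$. The two operations on tests are realized by identifying distinguished nodes and by adding an edge.
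\end{proof}

\section{Characterizing the solvability of a task}\label{sec:proof}

We first show that a hidden wire defeats every formula. The converse takes two steps: without hidden wires, balanced lists always yield a solution, and a formula of bounded depth detects whether balanced lists exist. Finally, we relate wires to the game.

\subsection{A hidden wire defeats every formula}

\begin{proposition}\label{prop:lower}
A core with a hidden wire is not characterized by any formula of $\cL(\cA)$.
\end{proposition}

\begin{proof}
Suppose a formula of modal depth $k$ characterizes $\cT$. By Theorem~\ref{thm:collapse}, Lemma~\ref{lem:pin} applies. Take a hidden wire of length $m$, with alphabet $A$ and worlds $u\ne v$. Repeat its track $2k+4$ times, to get a track of length $\ell=(2k+4)m$. A \emph{cable} is a path labeled by the agents of this track, with a network realizing the corresponding test attached at each node.

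Build $G$ from two cables. Pin their first nodes to $u$ and to $v$, respectively. Identify their last nodes with the nodes $u$ and $v$, respectively, of one further copy of $\cT$. The two closed walks of the wire give a solution of $G$. Obtain $G'$ by crossing the two cable edges from position $\ell/2$ to position $\ell/2+1$. It has a cable that begins at $u$ and ends at $v$, so it has no solution.

The networks have the same nodes. Give an attached node the position at which it is attached. Every node at a position strictly between $0$ and $\ell$ has a \emph{twin} on the other cable. We prove the following by induction on $j\le k$.
\begin{itemize}
\item[(i)] Each node satisfies the same formulas of depth at most $j$ in $G$ and in $G'$.
\item[(ii)] Twins at a position $p$ with $jm<p<\ell-jm$ satisfy the same such formulas in $G$.
\end{itemize}
Only a formula $C_B\psi$ of depth $j+1\le k$ needs an argument.

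Suppose $A\subseteq B$. Since $u\conn_B v$, the two cable paths lie in one $B$-component, both in $G$ and in $G'$. So the networks have the same $B$-components, which gives (i). Two twins either both lie in the component of the paths, or have components confined to their attachments and matched by the twin map. This gives (ii).

Suppose $A\not\subseteq B$. Among any $m$ consecutive cable edges, one has a label outside $B$. So positions within a $B$-component differ by less than $m$. The components of the twins in (ii) are therefore matched by the twin map, inside the range of the induction hypothesis. For (i), the component of a node changes only if it uses a crossed edge. It then lies within $m$ positions of the middle, and changes only by replacing some nodes with their twins. The induction hypothesis applies again.

By (i), the formula is valid in both networks or in neither, a contradiction.
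\end{proof}

\subsection{From balanced lists to a solution}

In this subsection and the next, $\cT$ is any task without hidden wires. It need not be a core.

\begin{lemma}[Mixing]\label{lem:mix}
Let a track have alphabet $A$ and relation $E$, with $E^2=E$.
\begin{enumerate}
\item If $(u,u),(v,v)\in E$ and $u\approx_A v$, then $(u,v)\in E$.
\item If both projections of $E$ equal $X$, then $E$ is the restriction of $\approx_A$ to $X$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (1) is trivial for $A=\emptyset$, and otherwise a counterexample would be a hidden wire. For (2), we know that $E$ is contained in $\approx_A$. Let $t\approx_A t'$ in $X$. Follow $E$-successors from $t$ until a world $u$ repeats. By transitivity, $(t,u),(u,u)\in E$. Following predecessors from $t'$ gives $v$ with $(v,v),(v,t')\in E$. Now $u\approx_A v$, so $(u,v)\in E$ and $(t,t')\in E$.
\end{proof}

Wires are paths, so their absence does not obviously say anything about the cycles of a protocol. The next proposition shows that it does.

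\begin{proposition}\label{prop:one}
A task without hidden wires has width one.
\end{proposition}

\begin{proof}
Let $G$ admit balanced lists. By Lemma~\ref{lem:ac}, it admits balanced lists that are tests. Choose such lists $S$ minimal under inclusion. If all are singletons, they form a solution. Suppose that $|S(x)|\ge2$ for some node $x$.

\medskip\noindent\emph{Classes at $x$.}
Choose a maximal set $A$ of agents such that $A$ is the alphabet of a closed walk at $x$, and $\approx_A$ has at least two classes on $S(x)$. The empty walk shows that such a set exists. With the lists $S$, the walk is a track. Repeat it until its relation is idempotent, and call the resulting track $W$. By balance and Lemma~\ref{lem:mix}, the relation of $W$ is $\approx_A$ on $S(x)$. Let $\cC$ be the set of its classes. Each class is the image of a singleton under $W$, so it is a test.

Restrict the list at $x$ to one class. By minimality and Lemma~\ref{lem:ac}(2), some tree over $G$ has no solution within the restricted lists. This tree contains a copy of $x$, by Lemma~\ref{lem:ac}(1). Take one such tree for each class, and glue them at a copy of $x$. The resulting tree $\tau$ has no solution within $S$ that puts all copies of $x$ in the same class.

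Partition the copies of $x$ according to connectivity in $\tau$ by edges labeled in $A$, and choose representatives $x_1,\dots,x_r$. Copies in the same part always receive the same class. Let $R\subseteq\cC^r$ consist of the tuples of classes taken at $x_1,\dots,x_r$ by solutions of $\tau$ within $S$. Then $R$ projects onto $\cC$ in every coordinate, and contains no constant tuple.

Apply Theorem~\ref{thm:sparse} to the structure with one element and one $r$-tuple, and to $(\cC,R)$. For any $D$, we get a structure $\mathbb B$ with no cycle of length at most $2D+1$ and no homomorphism to $(\cC,R)$. We reach a contradiction by constructing such a homomorphism when $D$ is large.

\medskip\noindent\emph{Choices have bounded range.}
Call a family of nonempty sets $\lambda(p)\subseteq\cC$, for $p\in\mathbb B$, \emph{admissible} if each union $\bigcup\lambda(p)$ is a test and, for each tuple $(q_1,\dots,q_r)$ of $\mathbb B$, the relation
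\begin{equation}\label{eq:R}
R\cap\bigl(\lambda(q_1)\times\dots\times\lambda(q_r)\bigr)
\end{equation}
projects onto every $\lambda(q_i)$. The constant family $\cC$ is admissible.

For $i\ne i'$, project~\eqref{eq:R} to the coordinates $i,i'$, and regard the result as a relation between the worlds in these classes. This is the relation of a track from $\bigcup\lambda(q_i)$ to $\bigcup\lambda(q_{i'})$. The track follows $W$, then the path of $\tau$ from $x_i$ to $x_{i'}$, then $W$ again. To define its tests along the path, restrict the list of each $x_j$ to $\bigcup\lambda(q_j)$. At each path node, keep the values in its list that extend to the subtrees hanging off the path there. This track projects to a closed walk at $x$. Its alphabet strictly contains $A$, because $x_i$ and $x_{i'}$ represent different parts.

Consider now a path $p_0,\dots,p_D$ in $\mathbb B$, and the $D$ relations of this kind along it. Color a pair $i<j$ by the composite relation from $p_i$ to $p_j$. For $D$ large in terms of $N$, Ramsey's theorem gives a monochromatic triangle $i<j<l$. Its color is an idempotent relation with both projections equal to $\bigcup\lambda(p_j)$. By Lemma~\ref{lem:mix} and the maximality of $A$, it is the full relation on this set. All relations along the path have full projections. So every class in $\lambda(p_0)$ is related to every class in $\lambda(p_D)$.

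\medskip\noindent\emph{Making the choices.}
If $|\lambda(p)|\ge2$, replace $\lambda(p)$ by one of its singletons. The tuples that contain an element at distance less than $D$ from $p$ form a tree. Propagate the restriction outwards in this tree. In each tuple, keep the members of~\eqref{eq:R} allowed by the new set at the element nearest to $p$, and take their projections as the new sets at the other elements.

By the preceding paragraph, nothing changes at distance $D$. So the projection condition holds for all tuples, inside and outside the tree. The new unions are images of a test under tracks, and hence are tests. The new family is thus admissible. Repeating this step makes all sets singletons, which gives the required homomorphism.
\end{proof}

\subsection{A formula of bounded depth}

A \emph{$k$-tower} on a network is a sequence of nonempty lists $S_0(x)\supseteq\dots\supseteq S_k(x)$ with the following property. If $B\in\cA$, $x\conn_B y$ and $t\in S_{j+1}(x)$, then $t\conn_B t'$ for some $t'\in S_j(y)$. Whenever $\Phi_k$ is valid, the sets $\{t:\psi_t^j\text{ holds at }x\}$ form a $k$-tower.

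We show that a high tower yields a solution. We first treat paths, and then bound the branching of the trees that have to be considered.

\begin{lemma}\label{lem:path}
There is a number $c$, depending only on $N$ and $n$, with the following property. Let $x_0,\dots,x_m$ be a walk, with labels $a_1,\dots,a_m$, in a network with a $k$-tower. Let $j+c\le k$, and let $L_i\supseteq S_j(x_i)$ be tests. Then each $t\in S_{j+c}(x_0)$ begins a walk along the track $L_0,a_1,\dots,a_m,L_m$.
\end{lemma}

\begin{proof}
We may assume $m\ge1$. Send each step of the track to the pair formed by its relation and its alphabet. Such pairs form a finite semigroup under composition and union. Take a factorization tree from Theorem~\ref{thm:simon}, and put $c_0=1$ and $c_{h+1}=2Nc_h+1$. It suffices to prove the following by induction on $h$:
\begin{quote}
if a factor from $x_p$ to $x_q$ has height at most $h$, and $j\le l\le k-c_h$, then its relation joins each $t\in S_{l+c_h}(x_p)$ to some member of $S_l(x_q)$.
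\end{quote}
For a single step, use the tower property for a singleton group. For a node with at most $2N$ children, apply the induction hypothesis to the children in turn.

Otherwise, the node has height at most $h+1$ and more than $2N$ children, all with the same idempotent relation $E$ and the same alphabet $A$. Cross the first $N$ children using the induction hypothesis. This gives worlds $t=t_0,\dots,t_N$, the last in the list of level $l+Nc_h+1$. Two of them are equal, say to $u$. Thus $(t,u),(u,u)\in E$.

At the node where the last $N$ children begin, there is a world $t'_0\approx_A t_N$ in the list of level $l+Nc_h$. Indeed, use the tower property for the least $B\in\cA$ containing $A$. If there is no such $B$, any member of the list will do. Cross the last $N$ children to obtain $t'_0,\dots,t'_N$, with $t'_N\in S_l(x_q)$. A repeated world $v$ satisfies $(v,v),(v,t'_N)\in E$.

We have $u\approx_A t_N\approx_A t'_0\approx_A v$. Lemma~\ref{lem:mix} gives $(u,v)\in E$, and hence $(t,t'_N)\in E$. Since $E$ is also the relation of the whole factor, this completes the induction.
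\end{proof}

Define the \emph{rank} of a set $\Lambda$ of leaves in a rooted tree as follows. The empty set has rank $0$, and a nonempty set has rank at least $1$. For $h\ge1$, the rank is at least $h+1$ if there are two incomparable nodes whose subtrees each contain a subset of $\Lambda$ of rank at least $h$. The rank of a tree is that of its set of leaves.

Rank is subadditive: $\rk(\Lambda\cup\Lambda')\ge h$ implies $\rk\Lambda+\rk\Lambda'\ge h$. For the induction from $h$ to $h+1$, consider the pair of ranks of $\Lambda$ and $\Lambda'$ in each of the two subtrees. Both pairs have sum at least $h$. If they differ, their coordinatewise maximum has sum at least $h+1$. If they agree, a nonzero coordinate increases when the subtrees are taken together.

\begin{lemma}\label{lem:rank}
There is a number $\rho$, depending only on $N$, that bounds the rank of every rooted tree which has no solution but has one after deleting any leaf.
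\end{lemma}

\begin{proof}
Let $\tau_z$ be the subtree rooted at $z$, and let $M(z)$ be the set of root values of its solutions. Say that $(x,d')$ is \emph{below} $(z,d)$ if $x\in\tau_z$, and the tree obtained from $\tau_z$ by deleting the strict descendants of $x$ has a solution with value $d$ at $z$ and $d'$ at $x$. This relation is reflexive and transitive.

For fixed $z$ and $x$, these pairs $(d,d')$ are the relation $F_{zx}$ of a track, provided there is one such pair. The track is the path from $z$ to $x$, with tests given by the subtrees hanging off it. Moreover,
\begin{equation}\label{eq:M}
d\in M(z)\quad\Longleftrightarrow\quad (d,d')\in F_{zx}\text{ for some }d'\in M(x).
\end{equation}
Call $(M(z),d)$ the \emph{type} of $(z,d)$.

\medskip\noindent\emph{Claim.} If $d\notin M(z)$, the type of $(z,d)$ does not occur below $(z,d)$ at two incomparable nodes.

Suppose it occurs at $x$ and $y$. Put $M=M(z)$. Concatenate the tracks from $z$ to $x$ and from $z$ to $y$, and let $F$ be the relation and $A$ the alphabet of the result. Then $(d,d)\in F$. By~\eqref{eq:M}, a world belongs to $M$ exactly when it has an $F$-successor in $M$.

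The solution witnessing that $(x,d)$ is below $(z,d)$ covers all of $\tau_y$. Its value $e$ at $y$ therefore lies in $M$, and $d\approx_A e$. Follow $F$-successors from $e$ inside $M$ until a world $v$ repeats. Then $d\approx_A v$, and $(v,v)\in F^h$ for some $h\ge1$. No power of $F$ contains $(d,v)$, since $d\notin M$. The track repeated $h$ times is a hidden wire, which proves the claim.

\medskip
Let $\Lambda(z,d)$ be the set of leaves strictly below $z$ whose deletion from $\tau_z$ allows a solution with value $d$ at $z$. Put $\rho_1=1$ and $\rho_{i+1}=N\rho_i+2$. We show that if $d\notin M(z)$ and $\rk\Lambda(z,d)\ge\rho_i$, then at least $i$ types occur below $(z,d)$.

This is clear for $i=1$. If the rank is at least $\rho_{i+1}$, choose incomparable descendants $x,y$ of $z$, each with a part of $\Lambda(z,d)$ of rank at least $N\rho_i+1$ in its subtree. Neither is a leaf. The part under $x$ is covered by the sets $\Lambda(x,d')$ with $(x,d')$ below $(z,d)$. By subadditivity, one of them has rank at least $\rho_i$. By~\eqref{eq:M}, $d'\notin M(x)$, so at least $i$ types occur below $(x,d')$. The same holds at $y$. By the claim, one of these two collections omits the type of $(z,d)$. This gives $i+1$ types.

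There are at most $N2^N$ types, so these ranks are bounded in terms of $N$. At the root $z$ we have $M(z)=\emptyset$, and the $N$ sets $\Lambda(z,d)$ cover all leaves. Subadditivity finishes the proof.
\end{proof}

\begin{proposition}\label{prop:tower}
Let $\cT$ have no hidden wire, and put $k=\rho(c+1)$. Every network with a $k$-tower has a solution. Consequently $\Phi_k$ characterizes $\cT$, and $\cT$ has a universal program with formulas in $\cL(\cA)$.
\end{proposition}

\begin{proof}
Suppose $G$ has a $k$-tower and no solution. By Proposition~\ref{prop:one} and Lemma~\ref{lem:ac}, some tree over $G$ has no solution. Choose a smallest one and root it. Its rank is at most $\rho$.

With $M(z)$ as above, we prove by induction on $h\le\rho$ that $S_{h(c+1)}(\pi z)\subseteq M(z)$ whenever $\tau_z$ has rank at most $h$. Descend from $z$ to a leaf, always choosing a child of largest rank. Every child off this path has rank at most $h-1$; for $h=1$ there are none. At a path node $y$, the values that extend to the subtrees of these children form a test. By induction and the tower property, this test contains $S_{(h-1)(c+1)+1}(\pi y)$. Lemma~\ref{lem:path} gives the desired inclusion. At the root, it contradicts $M(z)=\emptyset$.

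It follows that $\Phi_k$ characterizes $\cT$. To obtain a program, consider all worlds of all protocols that solve $\cT$. Identify two worlds if they satisfy the same $\cL(\cA)$-formulas of depth at most $k$. There are finitely many classes $q$, each described by a formula $\chi_q$. Make them a network by joining two classes with an $a$-edge if they contain $\sim_a$-related worlds.

Let $S_j(q)$ consist of the worlds $t$ for which $\psi_t^j$ holds in $q$. These sets are nonempty. A formula $C_B\psi$ of depth at most $k$ keeps its truth value along every edge labeled in $B$, and it implies $\psi$. So the sets form a $k$-tower, and the network has a solution $\delta$. For an $a$-colored vertex $o$, put
\[
\theta_o=\bigvee\{\chi_q:\delta(q)_a=o\}.
\]
In a protocol that solves $\cT$, the vertex $\delta(q)_a$ is the same for the classes $q$ of all worlds that $a$ considers possible. So $K_a\theta_o$ holds for exactly this vertex, and the decisions in a world of class $q$ form $\delta(q)$.
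\end{proof}

\subsection{Wires and strategies}

\begin{lemma}\label{lem:win}
If Follower wins the game on a task $\cT$, then $\cT$ has no hidden wire.
\end{lemma}

\begin{proof}
We first show that if she wins from $(u,v,t)$, then every test containing $u$ and $v$ contains $t$. We use induction on the test, and may assume $t\ne v$. The cases of $\cT_\iota$ and of intersections are immediate. For a singleton we would have $u=v$. Leader could then keep his tokens still and forever name an agent $a$ with $t_a\ne v_a$, and Follower would lose. Finally, suppose $u\sim_a u'$ and $v\sim_a v'$ with $u',v'$ in a test $X$. Leader can make this move. Her winning reply $t'\sim_a t$ lies in $X$ by induction.

Given a hidden wire, let Leader start from $(u,v,u)$ and run forever around its two closed walks. Any $B\in\cA$ that eventually contains all named agents contains the alphabet of the wire, and his tokens are then always related by $\conn_B$. So a winning strategy must reach his second token. By the first paragraph, it stays within the tests of the track. Following that token to the end of the lap gives $(u,v)\in E^h$ for some $h$, a contradiction.
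\end{proof}

\begin{lemma}\label{lem:strategy}
If a core $\cT$ has no hidden wire, then Follower wins the game on $\cT$.
\end{lemma}

\begin{proof}
Take $k\ge1$ from Proposition~\ref{prop:tower}. Nodes can be pinned, by Proposition~\ref{prop:one} and Lemma~\ref{lem:pin}.

Fix an initial position. The finite sequences of Leader's moves form a finitely branching tree with edges labeled by agents. At each node $x$ he occupies worlds $u(x),v(x)$. Call a segment of a branch \emph{exposed} if some $B\in\cA$ contains all its labels and $u(x)\not\conn_B v(x)$ at one, hence at each, of its nodes. Let $\gamma(x)$ be the least number of exposed segments into which the path from the root to $x$ can be cut. It is $0$ at the root, and $\infty$ if no such cutting exists. It never decreases along a branch.

Stop each branch at its first node $x$ with $\gamma(x)>2k$, and pin this node to $v(x)$. Pin the root to Leader's first token. For $j\le k$, let $S_j(x)$ contain
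\[
u(x)\ \text{ if }\gamma(x)\le2k-j,\qquad\text{and}\qquad v(x)\ \text{ if }\gamma(x)>j .
\]
Give each node $t$ in a pinning copy of $\cT$ the constant list $\{t\}$. These definitions agree at the pinned nodes, and the lists are nonempty and decreasing.

We check the tower property on a $B$-component. It is immediate if the component contains no tree node. Otherwise its tree nodes form a subtree, on which all $u(x)$ are $\conn_B$-related, as are all $v(x)$. A node in a pinning copy has the same $\conn_B$-class in its lists as the pinned node, so only tree nodes need checking. If $u(x)\conn_B v(x)$, all the listed worlds are related. If not, every downward path in the subtree is exposed. So the values of $\gamma$ on the subtree are all infinite or differ by at most one, and the tower property follows from the definition of $S_j$.

By Proposition~\ref{prop:tower}, every finite initial part of the tree has a solution that respects the pins. By K\H{o}nig's lemma, so does the whole tree. Follower plays the values of this solution. If the branch stops, she has reached the second token.

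Otherwise $\gamma$ is bounded along the play, and some infinite suffix is exposed. Indeed, if no suffix were exposed, the finiteness of $\cA$ would let us divide the play into infinitely many finite blocks, none of them exposed. No such block fits inside an exposed segment, so $\gamma$ would be unbounded. An exposed suffix means that Follower wins.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
A task and its core are solved by the same protocols, and $\cT$ itself is one of them. Proposition~\ref{prop:lower} shows that (1) implies (4). Proposition~\ref{prop:tower}, applied to the core, shows that (4) implies (2) and (3). By knowledge gain, (2) implies (1). If (3) holds, then
\[
\bigvee_\iota\ \bigvee_{t\in\cT_\iota}\Bigl(\inp_\iota\land\bigwedge_{a\in\Ag}\Bigl(K_a\theta_{t_a}\land\bigwedge_{o\ne t_a\text{ of color }a}\neg K_a\theta_o\Bigr)\Bigr)
\]
is valid exactly when the program defines a decision map, so it characterizes $\cT$. Lemmas~\ref{lem:win} and~\ref{lem:strategy} give the equivalence of (4) and (5).
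\end{proof}

\subsection{Recognizing the tasks}

\begin{theorem}\label{thm:np}
Fix $n\ge2$, and fix one of the languages $\cL(\cA)$ or $\cL_{CD}$. Given a task as a list of worlds, it is NP-complete to decide whether a formula of this language characterizes it. For cores, the problem is solvable in polynomial time.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:collapse}, it suffices to treat $\cL(\cA)$. The game has polynomially many positions. Leader wins an infinite play exactly when, for each $B\in\cA$, there are infinitely many rounds in which he names an agent outside $B$ or has $u\conn_B v$. This is a generalized B\"uchi condition. A counter cycling through $\cA$ turns it into a B\"uchi condition, so the winner can be computed in polynomial time~\cite{GTW}. This settles the case of cores.

In general, guess a subcomplex $\cT'$ and a decision map $\cT\to\cT'$, and check that Follower wins on $\cT'$. If $\cT$ has a characterization, its core passes this check. Conversely, if the check succeeds, Lemma~\ref{lem:win} and Proposition~\ref{prop:tower} give a formula characterizing $\cT'$, and hence $\cT$. Neither result requires a core. So the problem is in NP.

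For hardness, take a graph $H$ without isolated vertices. Agent $a$ receives a vertex of $H$, and agent $b$ receives an edge containing it. Agent $a$ outputs one of three colors. Agent $b$ outputs distinct colors for the two ends of its edge, and must agree with $a$ on their common vertex. Any other agents have constant input and output.

The protocol $\cI$ solves this task exactly when $H$ is $3$-colorable. In that case every protocol solves it, and the formula ``true'' characterizes it. Otherwise, $\cI$ has no solution although the full lists $\cT_\iota$ are balanced. So the task does not have width one, and by Theorem~\ref{thm:collapse} it has no characterization.
\end{proof}

\section{Studying majority consensus and its relatives}\label{sec:maj}

We apply the game to all symmetric binary agreement tasks. Let $\{0,n\}\subseteq Z\subseteq\{0,\dots,n\}$. In the task $\cT_Z$, each agent has an arbitrary input bit and outputs a bit. If all inputs equal $x$, all outputs must equal $x$. Otherwise, the number of agents that output $1$ must belong to $Z$. Consensus is $Z=\{0,n\}$, and majority consensus is $Z=\{j:j<n/2\}\cup\{n\}$.

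\begin{theorem}\label{thm:sym}
The task $\cT_Z$ is characterized by a formula of $\cL_{CD}$ if and only if $Z=\{0,n\}$ or $Z=\{0,\dots,n\}$. In particular, for $n\ge3$, majority consensus has neither a characterizing formula nor a universal program in $\cL_{CD}$.
\end{theorem}

\begin{proof}
Consensus has the formula given in the introduction. If $Z=\{0,\dots,n\}$, every protocol solves the task, as each agent can output its input. In the remaining cases, $Z$ has an element strictly between $0$ and $n$, and it has two successive elements $i<j$ with $j-i\ge2$.

First, $\cT_Z$ is a core. A decision map $\cT_Z\to\cT_Z$ fixes each vertex whose output equals its input, since that vertex belongs to the only world of a unanimous input. A vertex with input $0$ and output $1$ belongs to a world with $j$ outputs equal to $1$, in which every other agent outputs its input. Since $j-1\notin Z$, this vertex is fixed too. Vertices with input $1$ and output $0$ are treated in the same way, using $i+1\notin Z$.

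Fix an input that is not unanimous. Choose worlds $u,v$ with this input, such that $i$ agents output $1$ in both, $n-j$ agents output $0$ in both, and the others output $0$ in $u$ and $1$ in $v$. Let $a,b$ be two of these others. Some legal output gives $0$ to $a$ and $1$ to $b$, so $u\conn_{\{a,b\}}v$.

Leader keeps his tokens at $u,v$ and names $a$ and $b$ alternately. If Follower ever changes the output of an agent $c$ with $u_c=v_c$, he names $c$ from then on. She can then never reach $v$, and she loses because $u\sim_c v$. If she makes no such change, the only worlds available to her are $u$ and $v$. They share neither the vertex of $a$ nor that of $b$. So she stays at $u$, and loses because $u\conn_{\{a,b\}}v$.

Theorems~\ref{thm:main} and~\ref{thm:collapse} exclude a characterizing formula. A universal program would give one, as in the proof of Theorem~\ref{thm:main}.
\end{proof}

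The legal outputs of majority consensus for a given input are closed under coordinatewise minimum. Taking the minimum of each list turns balanced lists into a solution, so the task has width one. By Proposition~\ref{prop:width}, the search for an obstruction carried out in~\cite{GLR26} can thus succeed for every finite protocol that fails to solve the task. By Theorem~\ref{thm:sym}, no finite collection of obstructions covers them all, since its conjunction would characterize the task.

A different fixed point does give a characterization. Let $\Theta$ be the largest set of worlds in each of which $\all_1$ is false and more than half of the agents know that the world belongs to $\Theta$. The program ``decide $0$ if you know $\Theta$, and $1$ otherwise'' always satisfies majority agreement, and it decides $1$ when all inputs are $1$. In any solution, the worlds where somebody decides $0$ form a subset of $\Theta$, so every agent that decides $0$ knows $\Theta$. Hence majority consensus is solvable exactly when everybody knows $\Theta$ in every world satisfying $\all_0$. It follows from Theorem~\ref{thm:sym} that, for $n\ge3$, no formula of $\cL_{CD}$ defines $\Theta$.

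\section{Conclusion}\label{sec:concl}

Consensus has a characterizing formula, a single obstruction and a universal program. Over finite pure protocols, any task that has one of these has all three, and the crossing game identifies these tasks. Each group's common knowledge is indispensable for some task, whereas distributed knowledge can always be eliminated.

Two extensions are left open. The first is to restrict the protocols to those generated by communication graphs. Our positive results apply there unchanged, but more tasks might have characterizations, and distributed knowledge might matter. The second is to allow impure complexes, in which agents may crash and the choice of semantics affects the question itself.

\end{document}
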